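# The Cost of Privacy in Principal Component and Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the leading $k$-dimensional subspace of principal component analysis (PCA) or canonical correlation analysis (CCA) can be estimated under $(\varepsilon,\delta)$-differential privacy. The spectrum defines an explicit array $s$ of inverse relative eigenvalue gaps. For Gaussian data, and beyond an explicit initial sample size, the minimax error is $\|s\|_2/\sqrt n+\|s\|_1/(n\varepsilon)$ up to logarithmic factors. This holds for every spectrum with a gap in PCA, and for every such spectrum with correlations at most $0.9$ in CCA. Our algorithm runs in polynomial time, is private on all inputs, and has no dependence on condition numbers. In particular, it has the optimal dependence on $k$ for private PCA. It also finds a leading canonical pair from nearly $d$ samples, whereas privately whitening the data takes $d^{3/2}$. The main idea is to use a shift-and-invert matrix, computed from the data and never released, as the covariance of the privacy noise.

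## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be positive definite. Consider the generalized eigenvalue problem
$$Au=\lambda Bu,\qquad \lambda_1\ge\dots\ge\lambda_d>0,$$
and let $\mathcal V$ be the span of its top $k$ eigenvectors. PCA of a centered random vector $z$ is the case $A=\mathbb E[zz^\top]$, $B=I$. CCA of two views $z=(x,y)\in\mathbb R^{d_x+d_y}$ is the case
$$A=\mathbb E[zz^\top],\qquad B=\operatorname{diag}\big(\mathbb E[xx^\top],\,\mathbb E[yy^\top]\big).$$
Its eigenvalues are $1\pm\rho_i$, where the $\rho_i$ are the canonical correlations, together with $|d_x-d_y|$ ones.

We ask for the optimal error in estimating $\mathcal V$ from $n$ samples under differential privacy. For PCA with $k=1$, Liu et al. (2022) gave a rate that is nearly optimal for the worst spectrum. For larger $k$, the upper and lower bounds of Düngler and Sanyal (2025) differ by a factor of $k$. Cai et al. (2024) obtained sharp rates in the spiked model, but their privacy guarantee holds only with high probability over data drawn from that model. CCA has a further obstacle, because $B$ is itself private and may be arbitrarily ill-conditioned. Estimating a covariance privately in spectral norm requires about $d^{3/2}$ samples (Kamath et al., 2022; Narayanan, 2023).

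Our starting point is the work of Gao et al. (2019) on stochastic CCA, which does not consider privacy. They avoid explicit whitening by working with $(\lambda B-A)^{-1}$, for a shift $\lambda$ just above $\lambda_1$. They measure the effect of one sample in the norm of this matrix, and they use relative perturbation bounds in whitened coordinates. We show that the same matrix has the optimal shape for privacy noise.

**Our contributions.** For $i\le k<j$, define
$$s_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i-\lambda_j}\quad\text{if $B$ is known},\qquad s_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\quad\text{if $B$ is estimated}.\tag{1}$$
Write $\|s\|_1=\sum s_{ij}$ and $\|s\|_2^2=\sum s_{ij}^2$.

- First, we give a polynomial-time algorithm that is private on every input. On sub-Gaussian data, its output is within $\tilde O(\|s\|_1/(n\varepsilon))$ of the non-private empirical eigenspace. It needs no knowledge of the spectrum, scale or conditioning.
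- Second, we prove a matching lower bound for Gaussian PCA and CCA, separately for each spectrum.
- Third, we deduce that for both problems the worst-case sample complexity for relative gap $\Delta$ and error $\alpha$ is
$$\tilde\Theta\Big(\frac{kd}{\Delta^2\alpha^2}+\frac{kd}{\Delta\alpha\varepsilon}\Big).$$

**Notation.** We take $\varepsilon\le1$ and $\delta\le1/4$, and put $\omega=\log(n/\delta)$. A tilde on $O$ or $\Theta$ hides powers of $\omega$. The letters $C,c$ denote positive constants that may change from line to line. For positive definite matrices, $D(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_F$. Running times assume exact real arithmetic, including eigendecompositions.

## 2 Problem setup

**Data and privacy.** A record is a pair $(A_t,B_t)$ of positive semidefinite matrices. For weights $w\in[0,1]^n$, put
$$A(w)=\frac1n\sum_t w_tA_t,\qquad B(w)=B_0+\frac1n\sum_t w_tB_t.$$
When $B$ is known, $B_0=I$ and every $B_t$ is zero. When $B$ is estimated, $B_0=0$. PCA and CCA both use $A_t=z_tz_t^\top$, and CCA uses $B_t=\operatorname{diag}(x_tx_t^\top,y_ty_t^\top)$. With all weights equal to one, we write $\hat A,\hat B$ for these matrices and $\hat{\mathcal V}$ for their top eigenspace.

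Two distributions are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-private* if its output distributions are close on every pair of datasets that differ in one record.

**Assumptions.** We take $k\le d/4$; this restriction is not used when $B$ is known. The following two assumptions are needed for accuracy only.

1. **Sub-Gaussian records.** The records are i.i.d., with $A=\mathbb EA_t\succ0$ and $B=B_0+\mathbb EB_t\succ0$. For a known constant $\kappa$, all vectors $v$ and all $a>0$,
$$\mathbb P(v^\top A_tv>a\,v^\top Av)\le2e^{-a/\kappa},$$
and the same holds for $B_t$ and $B$. Gaussian PCA and CCA satisfy this.
2. **Relative gap.** $\Delta:=\min\{1,\log(\lambda_k/\lambda_{k+1})\}>0$. For CCA, $\Delta$ is within a constant factor of $\rho_k-\rho_{k+1}$.

**Measure of error.** Let $\operatorname{dist}(\mathcal U,\mathcal V)=\|\sin\Theta\|_F$, where $\Theta$ lists the principal angles between $B^{1/2}\mathcal U$ and $B^{1/2}\mathcal V$. For CCA, this distance is unchanged by invertible linear maps of either view. The non-private error is as follows.

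**Lemma 1 (Empirical eigenspace).** *Let $n\ge C(d+\omega)/\Delta^2$. With probability at least $1-\delta/4$,*
$$(1-\nu)A\preceq\hat A\preceq(1+\nu)A,\qquad(1-\nu)B\preceq\hat B\preceq(1+\nu)B,\tag{2}$$
*where $\nu=O(\sqrt{(d+\omega)/n})$. For CCA, and for Gaussian PCA, $\operatorname{dist}(\hat{\mathcal V},\mathcal V)\le C\|s\|_2\sqrt{\omega/n}$ with probability at least $1-\delta$.*

The appendix contains the proofs of all statements.

## 3 Shift-and-invert as a noise covariance

A short heuristic explains the rate. One typical record rotates eigenvector $i$ toward eigenvector $j$ by about $s_{ij}/n$. Gaussian noise with variances $v_{ij}$ hides this change if $\sum s_{ij}^2/v_{ij}\lesssim(n\varepsilon)^2$. The total variance is smallest when $v_{ij}\propto s_{ij}$, and it then equals $\|s\|_1^2/(n\varepsilon)^2$. For CCA with $k=1$, this prescribes variances proportional to $1/(\lambda_1-\lambda_j)$, which is the spectrum of the shift-and-invert matrix.

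**Roadmap for this section.** We first adapt this matrix so that it serves all $k$ directions at once (Lemma 2). The matrix depends on the data, so the shape of the noise could itself reveal a record. We therefore bound how much one record can change it (Lemmas 3 and 4).

### 3.1 The shifted and inverted matrices

Write $s_{ij}=\varsigma(\log\lambda_i-\log\lambda_j)$, where $\varsigma(v)=1/(2\sinh(v/2))$ if $B$ is known and $\varsigma(v)=1/(1-e^{-v})$ otherwise. Both functions decrease and satisfy $|(\log\varsigma)'(v)|\le\frac12+\frac1v$. Hence
$$\varsigma(v+h)\ge e^{-3/2}\varsigma(v)\qquad\text{for }0\le h\le\min(v,1).\tag{3}$$

Suppose that we have public estimates $\tilde\mu_1\ge\dots\ge\tilde\mu_d$ of the log-eigenvalues, and that $n\ge d$. Set
$$\tilde\Delta=\min\{1,\tilde\mu_k-\tilde\mu_{k+1}\},\qquad L=\frac{8\omega}{\tilde\Delta},\qquad\tilde S=\sum_{i\le k<j}\varsigma(\tilde\mu_i-\tilde\mu_j).$$
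With $\phi(a)=1/(1+e^{-a})$, define
$$R(\mu)=\sum_{l\le k}\phi\big(L(\mu-\tilde\mu_l+\tilde\Delta/16)\big)+\sum_{l>k}\phi\big(L(\tilde\mu_l-\mu+\tilde\Delta/16)\big).$$
This is a smooth count of the eigenvalues lying between $\mu$ and the gap. We shift and invert it:
$$g_r(\mu)=\frac1{R(\mu)+2^{J-r}},\qquad r=0,\dots,J,\qquad J=\lceil\log_2d\rceil.$$
Since $|R'|\le LR$, each $\log g_r$ is $L$-Lipschitz. Also
$$g_0\le1/d,\qquad g_{r-1}\le g_r\le2g_{r-1},\qquad1/(3d)\le g_r\le1.\tag{4}$$

Let $u_j$ be $B(w)$-orthonormal eigenvectors of $(A(w),B(w))$, with log-eigenvalues $\mu_1(w)\ge\dots\ge\mu_d(w)$. Define
$$M_r(w)=\sum_jg_r(\mu_j)\,u_ju_j^\top,\qquad M^\circ_r(w)=\sum_jg_r(\mu_j)e^{-\mu_j}\,u_ju_j^\top.$$
If $k=1$ and the eigenvalues have equal spacing $\gamma$, then $M_J$ is within constant factors of $\gamma((\lambda_1+\gamma)B-A)^{-1}$. In general, we measure distance from the gap by counting eigenvalues. This allows a product $g(\mu_i)g(\mu_j)$ to dominate the whole array $s$.

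**Lemma 2.** *Let $\|\mu-\tilde\mu\|_\infty\le\tilde\Delta/16$ and $g=g_J$. Then, for all $i\le k<j$,*
$$\sum_{l=1}^dg(\mu_l)\le4\log(ed),\qquad g(\mu_i)\ge\frac1{3k},\qquad\varsigma(\mu_i-\mu_j)\le41\,\tilde S\,g(\mu_i)g(\mu_j).$$

### 3.2 Relative perturbation by one record

The *share* of record $t$ in direction $j$ is
$$p_{tj}=\frac1n\big(e^{-\mu_j}u_j^\top A_tu_j+u_j^\top B_tu_j\big).$$
Its *leverage* and its *score* at stage $r$ are
$$\ell_t(w)=\sum_jp_{tj}=\tfrac1n\operatorname{tr}\big(A(w)^{-1}A_t+B(w)^{-1}B_t\big),$$
$$q_t^r(w)=\sum_jg_r(\mu_j)p_{tj}=\tfrac1n\operatorname{tr}\big(M_r^\circ A_t+M_rB_t\big).$$

**Lemma 3.** *For $M=M_r$ or $M=M_r^\circ$,*
$$\Big\|M^{-1/2}\frac{\partial M}{\partial w_t}M^{-1/2}\Big\|_F^2\le2(L+1)^2\,q_t^r\sum_j\frac{p_{tj}}{g_r(\mu_j)}.$$

Set $\tau=C_1\omega^2/n$ and $\eta=Ld\tau$. Call record $t$ *$b$-light at $(w,r)$* if $\ell_t(w)\le bd\tau$ and $q_t^r(w)\le b\tau$. Small scores make the matrices stable. The scores are linear in these matrices, so they are then stable too.

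**Lemma 4 (Stability).** *Let $A(w),B(w)\succ0$, let $m=\|w-w'\|_1$, and assume $m\eta\le c$. Suppose that each record on which $w$ and $w'$ differ is $16$-light at $(w,r)$. Along the segment from $w$ to $w'$, the matrices $A(\cdot),B(\cdot),M_r,M_r^\circ$ stay within $D$-distance $160m\eta$ of their values at $w$. Consequently, every $\ell_t$ and every $q_t^r$ changes by a factor of at most $e^{160m\eta}$.*

## 4 Private shift-and-invert

Lemma 4 applies to light records, but privacy must hold for arbitrary data. Removing records with large scores is safe only when the scores are stable, and we know that they are stable only after those records are gone. We break this circle by halving the shift. A record that is $8$-light at stage $r-1$ is $16$-light at stage $r$. That is enough for stability, and a filter then restores the constant $8$.

**Roadmap for this section.** We describe the filter, state the algorithm, and record the filter's invariants (Lemma 5). We then give the privacy and accuracy guarantees (Theorems 6 and 7).

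### 4.1 The filter

Let $K=\lceil C_2\omega/\varepsilon\rceil$. Given levels $h_1,\dots,h_n\ge0$, define
$$\psi(h_t)=\min\{1,(2-h_t/K)_+\},\qquad T(h)=\min\Big\{K,\ \min_{j\in\{0,\dots,K\}}\big(j+\#\{t:h_t>j\}\big)\Big\}.$$
If $T(h)<K$, then fewer than $K$ records have $\psi(h_t)<1$.

The procedure $\mathrm{Test}(T)$ passes when $T+\xi<K/2$, where $\xi$ is Laplace with scale $8/\varepsilon$, conditioned on $|\xi|<K/2$. It always passes when $T=0$ and never passes when $T=K$.

Call a set $I\subseteq[n]$ *$\theta$-good* if it is empty, or if $A(1_I),B(1_I)\succ0$ and $\ell_t(1_I)\le\theta$ for all $t\in I$. Leverages decrease as a set grows. So there is a largest $\theta$-good set, and repeatedly deleting violators finds it (it is empty if a matrix becomes singular). Let $I_j$ be this set for $\theta=e^{j/K}d\tau$, where $0\le j\le2K$. Let $h_t^0$ be the least $j$ with $t\in I_j$, or $2K$ if there is none.

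These initial levels and the statistic $T$ are adapted from Brown, Hopkins and Smith (2023). The test follows the propose-test-release method of Dwork and Lei (2009).

### 4.2 The algorithm and its guarantees

The constants $C_1,C_2,C_3$ are sufficiently large, and $c_0$ is sufficiently small. To *stop* means to output a fixed subspace.

> **Algorithm 1. Private shift-and-invert.**
>
> 1. Stop if $K\omega d\tau>c_0$. Stop unless $\mathrm{Test}(T(h^0))$ passes. Set $w_t^0=\psi(h_t^0)$.
> 2. Add to each $\mu_j(w^0)$ independent Laplace noise of scale $128d\tau/\varepsilon$, conditioned to have magnitude at most $Kd\tau$. Sort the results to obtain $\tilde\mu$. Stop if $\tilde\Delta=0$ or $\sqrt k\,K\omega\eta>c_0$.
> 3. For $r=1,\dots,J$, set
> $$h_t^r=K\log\max\{1,q_t^r(w^{r-1})/\tau\},\qquad w_t^r=w_t^{r-1}\psi(h_t^r),$$
> and leave the loop if $T(h^r)=K$. Stop unless $\mathrm{Test}(\max_{r\ge1}T(h^r))$ passes, where the maximum is over the executed stages.
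> 4. Put $w=w^J$. Let $Y$ be a $B(w)$-orthonormal basis of the top eigenspace, and set $H=g_J(\log(Y^\top A(w)Y))$. Output the column span of
> $$Z=Y+\sigma\,M_J(w)^{1/2}\,G\,H^{1/2},\qquad\sigma=C_3K\omega\tau\tilde S,$$
> where $G\in\mathbb R^{d\times k}$ has independent standard Gaussian entries.

The running time is polynomial in $n$ and $d$. Call stage $r$ *clean* if $T(h^0),\dots,T(h^r)<K$.

**Lemma 5 (Filter invariants).** *Consider datasets differing in record $t^*$, and mark quantities of the second by primes. Assume that the numerical check in Step 1 succeeds. For $r\ge1$, assume also that both runs use the same $\tilde\mu$ and that it passes the check in Step 2.*

*(a) If stage $r$ is clean, every record in the support of $w^r$ is $8$-light at $(w^r,r)$.*

*(b) If $r=0$, or stage $r-1$ is clean in both runs, then $|T(h^r)-T(h'^r)|\le2$.*

*(c) If stage $r$ is clean in both runs, then $\sum_{t\ne t^*}|w_t^r-w_t'^r|\le2(r+1)$.*

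**Theorem 6 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-private, with no assumption on the data.*

**Theorem 7 (Accuracy).** *Let Assumptions 1 and 2 hold, and let*
$$n\ge C\omega^5\Big(\frac d{\Delta^2}+\frac{d\sqrt k}{\Delta\varepsilon}+\frac{\|s\|_1}\varepsilon\Big).\tag{5}$$
*With probability at least $1-\delta$, the output $\mathcal U$ of Algorithm 1 satisfies*
$$\operatorname{dist}(\mathcal U,\hat{\mathcal V})\le C\omega^5\frac{\|s\|_1}{n\varepsilon}.$$

**Proof sketch.** After filtering, neighboring datasets are joined by a short path of weights that moves only light records. Along this path, Lemma 2 bounds the movement of the mean of $Z$, and Lemma 3 bounds the movement of its covariance. On sub-Gaussian data, a leave-one-out argument shows that no weight is reduced. The noise then has norm $O(\sigma\omega)$.

**Comparison to private PCA.** The privacy term of Liu et al. (2022) is $\tilde O\big(\frac{\lambda_1}{\lambda_1-\lambda_2}\frac d{n\varepsilon}\big)$. Ours is never larger, up to logarithms, and can be smaller by a factor of $d$. For example, if $\lambda_j=j^{-3}$ and $k=1$, it is $\tilde O(1/(n\varepsilon))$ after $\tilde O(d/\varepsilon)$ samples. For $k>1$, we need no gaps among the top $k$ eigenvalues and no bound on $\lambda_1/\lambda_k$. Work on bounded inputs (Dwork et al., 2014), on matrix coherence (d'Orsi and Novikov, 2025; Le et al., 2026) and on gap-free guarantees (Gu et al., 2026) uses different input models or objectives.

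**Comparison to covariance-aware estimation.** Noise shaped by an unreleased covariance has been used for means (Brown et al., 2021; Brown, Hopkins and Smith, 2023). It has also been used for least squares, with a second filter on residuals (Brown et al., 2024). A sum of standard deviations governs anisotropic private mean estimation (Dagan et al., 2024), much as $\|s\|_1$ does here. Our new ingredients are the shift-and-invert covariance and the filter that halves its shift. The private CCA method of Imtiaz and Sarwate (2017) adds noise to the covariance matrix itself, so its accuracy depends on conditioning.

## 5 Lower bound for Gaussian inputs

Fix a spectrum with $\lambda_k>\lambda_{k+1}$. For PCA, let $\mathcal F$ consist of the centered Gaussians with these covariance eigenvalues. For CCA, let $\mathcal F$ consist of the centered Gaussians with these canonical correlations, and assume $\rho_1\le0.9$.

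**Theorem 8.** *If $\delta\le c\|s\|_1/(nd^2)$, every $(\varepsilon,\delta)$-private estimator $\mathcal U$ satisfies*
$$\sup_{\mathcal F}\ \mathbb E\operatorname{dist}(\mathcal U,\mathcal V)^2\ge c\min\Big\{1,\ \frac{\|s\|_2^2}n+\frac{\|s\|_1^2}{n^2\varepsilon^2}\Big\}.$$

The proof uses integration by parts on the orthogonal group, by which Wahl (2021) obtained non-private lower bounds for PCA. We combine it with a weighted form of the score attack of Cai, Wang and Zhang (2023).

**Corollary 9.** *Let $\delta\le c\min\{1,\|s\|_1\}^2/(nd)^2$. If (5) holds and $n\ge\|s\|_2^2$, the private minimax root-mean-square error over $\mathcal F$ is*
$$\tilde\Theta\Big(\frac{\|s\|_2}{\sqrt n}+\frac{\|s\|_1}{n\varepsilon}\Big),$$
*and Algorithm 1 attains it.*

*Moreover, let $\Delta\le1/2$, $\alpha\le c$ and $\delta\le c/(nd)^2$. Over all Gaussian PCA or CCA instances with relative gap at least $\Delta$, the sample complexity of root-mean-square error $\alpha$ is*
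$$\tilde\Theta\Big(\frac{kd}{\Delta^2\alpha^2}+\frac{kd}{\Delta\alpha\varepsilon}\Big).$$

**Table 1.** Error caused by privacy, omitting logarithms and initial sample size requirements.

| Result | Problem | Privacy term | Private on all inputs |
|---|---|---|---|
| Liu et al. (2022) | PCA, $k=1$ | $\frac{\lambda_1}{\lambda_1-\lambda_2}\frac d{n\varepsilon}$ | yes |
| Cai et al. (2024) | spiked PCA | $s_{k,k+1}\frac{kd}{n\varepsilon}$ | no |
| Theorem 7 | PCA and CCA, general spectrum | $\frac1{n\varepsilon}\sum s_{ij}$ | yes |
| Theorem 8 (lower bound) | Gaussian PCA and CCA | $\frac1{n\varepsilon}\sum s_{ij}$ | n/a |

## 6 Conclusion

The sampling error of an eigenspace is governed by the $\ell_2$ norm of the inverse relative gaps, and the cost of privacy by their $\ell_1$ norm. A shift-and-invert noise covariance attains this cost without a private estimate of the data's covariance.

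Two questions remain. The initial sample size in (5) does not affect the worst-case complexity, but it may be more than necessary for rapidly decaying spectra. Our lower bound for CCA also excludes correlations near one, where a faster rate may be possible.

## Appendix A. Auxiliary lemmas

We use two standard facts from matrix analysis (Bhatia, 2007, Chapters 5 and 6).

- $D$ is a metric. The distance between the endpoints of a positive definite path $P$ is at most the integral of its *speed* $\|P^{-1/2}\dot PP^{-1/2}\|_F$.
- (Daleckii–Krein.) For smooth $f$, the derivative of the matrix function $f$ at $\operatorname{diag}(\lambda)$ in a symmetric direction $E$ has entries $f[\lambda_i,\lambda_j]E_{ij}$. Here $f[\cdot,\cdot]$ is the divided difference.

**Lemma 10.** *Let $\beta\le c\varepsilon/\log(1/\delta)$. If $D(\Sigma,\Sigma')\le\beta$ and $\|\Sigma^{-1/2}(m-m')\|\le\beta$, then $N(m,\Sigma)$ and $N(m',\Sigma')$ are $(\varepsilon/4,\delta/4)$-close.*

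*Proof.* An affine map reduces the pair to $N(0,I)$ and $N(a,\operatorname{diag}(e^{\gamma_i}))$, with $\|a\|,\|\gamma\|\le\beta$. At $z\sim N(0,I)$, the log-likelihood ratio is
$$\tfrac12\sum_i\big(\gamma_i+e^{-\gamma_i}(z_i-a_i)^2-z_i^2\big).$$
Its mean is $O(\beta^2)$. Its linear and quadratic coefficient vectors have norm $O(\beta)$. By Bernstein's inequality, it exceeds $\varepsilon/4$ with probability at most $2e^{-c'\varepsilon/\beta}\le\delta/4$. The reverse direction is the same. ∎

**Lemma 11.** *Suppose that $|h_t-h'_t|\le1$ for all $t\ne t^*$. Then $|T(h)-T(h')|\le2$. If both values are below $K$, then $\sum_{t\ne t^*}|\psi(h_t)-\psi(h'_t)|\le2$.*

*Proof.* If $T(h)<K$, the minimum is attained at some $j<K$. Since $\#\{h'_t>j+1\}\le\#\{h_t>j\}+1$, we get $T(h')\le T(h)+2$. This is trivial if $T(h)=K$, and symmetry gives the first claim. The sum has at most $2K$ nonzero terms, each at most $1/K$. ∎

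## Appendix B. Proofs for Section 2

### Proof of Lemma 1

To obtain (2), apply Bernstein's inequality to the whitened quadratic forms on a $1/4$-net of the sphere. By the assumption on $n$, we have $\nu\le c\Delta$. Choose coordinates in which $B=I$ and $A=\Lambda=\operatorname{diag}(\lambda)$.

**CCA.** Here $1\le\lambda_{k+1}<\lambda_k\le\lambda_1\le2$, so $\lambda_k-\lambda_{k+1}\ge\Delta$. Put $E=\hat A-\Lambda$ and $F=\hat B-I$. Their operator norms are $O(\nu)$. By polarization and Bernstein's inequality, all their entries are $O(\sqrt{\omega/n})$ with probability at least $1-\delta/2$.

Apply the Davis–Kahan theorem to $\hat B^{-1/2}\hat A\hat B^{-1/2}$. It shows that $\hat{\mathcal V}$ has a basis $\binom IX$ with $\|X\|\le1$. Write $\hat A\binom IX=\hat B\binom IX\Gamma$. The upper block gives $\|\Gamma-\Lambda_1\|=O(\nu)$, and the lower block gives
$$X\Lambda_1-\Lambda_2X=E_{21}-F_{21}\Lambda_1+W,\qquad\|W\|_F\le C\nu(\|X\|_F+\|F_{21}\|_F).$$
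Dividing entrywise by $\lambda_i-\lambda_j$ yields
$$\|X\|_F\le C\|s\|_2\sqrt{\omega/n}+\tfrac12(\|X\|_F+\|F_{21}\|_F).$$
Every $s_{ij}$ is at least one, so $\|F_{21}\|_F\le C\|s\|_2\sqrt{\omega/n}$. The claim follows from $\operatorname{dist}(\hat{\mathcal V},\mathcal V)\le\|X\|_F$.

**Gaussian PCA.** Fix $j>k$. Let $(\lambda'_l,e'_l)$ be the eigenpairs of $\hat A$ with row and column $j$ deleted, embedded in $\mathbb R^d$. Put $c_l=e_j^\top\hat Ae'_l$. Coordinate $j$ is independent of the others, so conditionally on them $c_l\sim N(0,\lambda_j\lambda'_l/n)$. By (2),
$$\lambda'_l=(1\pm\nu)\lambda_l\ \ (l\le k),\qquad\lambda'_l\le(1+\nu)\lambda_{k+1}\ \ (l>k),\qquad\sum_lc_l^2/\lambda'_l\le2\nu^2\lambda_j.$$

Let $(\hat\lambda,\hat u)$ be one of the top $k$ eigenpairs of $\hat A$. Write $\beta=\langle\hat u,e_j\rangle$ and $a_l=\langle\hat u,e'_l\rangle$. The eigenvalue equations are
$$(\hat\lambda-\lambda'_l)a_l=c_l\beta,\qquad(\hat\lambda-\hat A_{jj})\beta=\sum_lc_la_l.$$
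With $y=\sum_{l\le k}c_le'_l/(\lambda'_l-\lambda_j)$, they imply
$$\beta\Big(\hat\lambda-\hat A_{jj}-\sum_{l>k}\frac{c_l^2}{\hat\lambda-\lambda'_l}+\sum_{l\le k}\frac{c_l^2}{\lambda'_l-\lambda_j}\Big)=(\hat\lambda-\lambda_j)\langle y,\hat u\rangle.$$
The bracket is at least $\hat\lambda-\lambda_j-O(\nu+\nu^2/\Delta)\lambda_j\ge(\hat\lambda-\lambda_j)/2$. Thus $|\beta|\le2|\langle y,\hat u\rangle|$.

By Bessel's inequality, the sum of $\beta^2$ over the top $k$ eigenvectors is at most $4\|y\|^2$. With probability at least $1-\delta$, this is at most $C\omega\sum_{l\le k}s_{lj}^2/n$ for every $j>k$. Summing over $j$ gives the claim. ∎

## Appendix C. Proofs for Section 3

### Proof of Lemma 2

For $i\le k$, the terms $l=i,\dots,k$ of $R(\mu_i)$ are each at least $1/2$. So $R(\mu_i)\ge(k-i+1)/2$. Likewise $R(\mu_j)\ge(j-k)/2$ for $j>k$. Summing reciprocals proves the first claim.

Define the nonempty sets
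$$N_i=\{l\le k:\tilde\mu_l\le\tilde\mu_i+\tilde\Delta/4\},\qquad N_j=\{l>k:\tilde\mu_l\ge\tilde\mu_j-\tilde\Delta/4\}.$$
Every term of $R(\mu_i)$ with $l\notin N_i$ has argument at most $-L\tilde\Delta/8=-\omega$, so it is at most $1/d$. Therefore $1/g(\mu_i)\le|N_i|+2\le3|N_i|$, which proves the second claim. In the same way, $1/g(\mu_j)\le3|N_j|$.

Put $v=\mu_i-\mu_j\ge7\tilde\Delta/8$. For $(l,l')\in N_i\times N_j$, we have $\tilde\mu_l-\tilde\mu_{l'}\le v+5\tilde\Delta/8$. By (3), $\tilde S\ge e^{-3/2}|N_i||N_j|\varsigma(v)$. This gives the third claim. ∎

### Proof of Lemma 3

In this proof, write $\lambda_j=e^{\mu_j(w)}$, $f=g_r\circ\log$, $f_j=f(\lambda_j)$ and $p_j=p_{tj}$. Let $U=(u_1,\dots,u_d)$, and put $a=U^\top A_tU/n$ and $b=U^\top B_tU/n$. Positive semidefiniteness and Cauchy–Schwarz give
$$\frac{|a_{ij}|}{\sqrt{\lambda_i\lambda_j}}+|b_{ij}|\le\sqrt{p_ip_j}.\tag{6}$$

The claim is invariant under congruence, so we may assume $B(w)=I$ and $A(w)=\operatorname{diag}(\lambda)$. Differentiating $M_r=B^{-1/2}f(B^{-1/2}AB^{-1/2})B^{-1/2}$ gives
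$$\dot M_{ij}=f[\lambda_i,\lambda_j]\Big(a_{ij}-\frac{\lambda_i+\lambda_j}2b_{ij}\Big)-\frac{f_i+f_j}2b_{ij}.\tag{7}$$
For $v=|\mu_i-\mu_j|>0$,
$$|f_i-f_j|\le\max(f_i,f_j)\min(1,Lv),\qquad\frac{\sqrt{\lambda_i\lambda_j}}{|\lambda_i-\lambda_j|}\le\frac{\lambda_i+\lambda_j}{2|\lambda_i-\lambda_j|}\le\frac12+\frac1v.$$
So the absolute values of the two terms in (7) sum to at most $(L+1)\max(f_i,f_j)\sqrt{p_ip_j}$. The case $v=0$ follows by taking a limit. Hence
$$\sum_{i,j}\frac{\dot M_{ij}^2}{f_if_j}\le(L+1)^2\sum_{i,j}\Big(\frac{f_i}{f_j}+\frac{f_j}{f_i}\Big)p_ip_j,$$
which is the stated bound.

For $M_r^\circ$, exchange $A$ and $B$ and replace $g_r(\mu)$ by $g_r(-\mu)$. The shares and the Lipschitz constant are unchanged. ∎

### Proof of Lemma 4

As long as the four matrices remain within distance $\log2$ of their initial values, the moving records are $32$-light. By Lemma 3 and (4), each such record contributes, per unit of weight, a speed of at most
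$$\sqrt2(L+1)\sqrt{32\tau\cdot3d\cdot32d\tau}\le160\eta$$
to $M_r$ and $M_r^\circ$. Its contribution to the speeds of $A(\cdot)$ and $B(\cdot)$ is at most $\ell_t\le32d\tau$.

The accumulated distance is therefore at most $160m\eta$, which is less than $\log2$. By continuity, the bound holds on the whole segment. The last assertion follows from the trace formulas for $\ell_t$ and $q_t^r$. ∎

## Appendix D. Proofs for Section 4

### Proof of Lemma 5

**Stage 0.** Deleting one record from a nonempty $\theta$-good set leaves each of its two matrices at least $1-\theta$ times what it was. The remaining set is thus $\theta/(1-\theta)$-good. For $\theta\le e^2d\tau$, the check in Step 1 gives $1/(1-\theta)\le e^{1/K}$. Hence $I_j\setminus\{t^*\}\subseteq I'_{j+1}$ for $j<2K$. By symmetry, $|h_t^0-h_t'^0|\le1$ for $t\ne t^*$. Lemma 11 gives (b) and (c).

Suppose that stage 0 is clean. Then $I=I_{2K}$ is nonempty. Call $w$ *admissible* if $0\le w\le1_I$ and $\|1_I-w\|_1\le5K(J+1)$. The vector $w^0$ is admissible. Since $J=O(\omega)$, every admissible $w$ satisfies
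$$A(w)\succeq(1-O(K\omega d\tau))A(1_I),$$
and likewise for $B$. Taking $c_0$ small gives
$$\ell_t(w)\le8d\tau\qquad(t\in I).\tag{8}$$
As $q_t^0\le\ell_t/d$, this proves (a) at stage 0.

We also record that, for admissible $\bar w\le w$,
$$\|\mu(w)-\mu(\bar w)\|_1\le8d\tau\|w-\bar w\|_1.\tag{9}$$
To see this, change $A$ first and $B$ second. Each change moves all eigenvalues in one direction. So the left side is at most the decrease in $\log\det A+\log\det B$, whose derivative in $w_t$ is $\ell_t$.

**Stage $r\ge1$.** By induction and (4), the support of $w^{r-1}$ is $16$-light at $(w^{r-1},r)$.

For (a), note that each clean stage reduces fewer than $K$ weights. So $w^r$ is admissible and (8) applies. A record in its support has $h_t^r<2K$, which means $q_t^r(w^{r-1})<e^2\tau$. Lemma 4 gives $q_t^r(w^r)\le e^{2+160K\eta}\tau\le8\tau$.

For (b) and (c), let $\bar w$ be the coordinatewise minimum of $w^{r-1}$ and $w'^{r-1}$, with coordinate $t^*$ set to zero. The two datasets give identical matrices at $\bar w$. By induction,
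$$\|w^{r-1}-\bar w\|_1+\|w'^{r-1}-\bar w\|_1\le2r+2.$$
Apply Lemma 4 in each dataset. For $t\ne t^*$, it gives $|h_t^r-h_t'^r|\le160K(2r+2)\eta\le1$. Lemma 11 proves (b). It also shows that the sum in (c) grows by at most $2$ at this stage. ∎

### Proof of Theorem 6

Fix neighboring datasets. We show that each of the four steps is $(\varepsilon/4,\delta/4)$-close, given the earlier outcomes. Adaptive composition then proves the theorem.

**Steps 1–3.** For large $C_2$, conditioning the Laplace variables changes the distribution of a step by at most $\delta/100$ in total variation. So Test is $(\varepsilon/4,\delta/4)$-close on inputs that differ by at most $2$.

If either input equals $K$, that run stops, and the other run passes with probability at most $\delta/4$. Nothing further is needed in that case. We may therefore assume after each test that the stages so far are clean in both runs.

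Lemma 5(b) handles Step 1. For Step 2, apply (9) through the common minimum of the weights. It gives $\|\mu(w^0)-\mu'(w'^0)\|_1\le32d\tau$, so the Laplace mechanism applies.

For Step 3, Lemma 5(b) applies until one run leaves the loop. If one leaves with value $K$, the other has value at least $K-2$ at that stage. In either case the two maxima differ by at most $2$.

**Step 4: a path between the runs.** Fix a value of $\tilde\mu$ that is possible in either run and passes the check. Join $w^J$ to $w'^J$ by two segments through their common minimum, with coordinate $t^*$ set to zero.

By Lemmas 4 and 5, this path has $\ell_1$ length $O(\omega)$ and moves only records that remain $32$-light at stage $J$. Its weights are admissible. By (9) and the check in Step 2, along the path
$$\|\mu-\tilde\mu\|_\infty=O(K\omega d\tau)\le\tilde\Delta/16.$$
Thus Lemma 2 applies throughout, and the top eigenspace varies smoothly on each segment.

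Replacing $Y$ by $YQ$, with $Q$ orthogonal, replaces $Z$ by $ZQ$ in distribution. The law of the output therefore does not depend on the choice of basis. Choose $Y$ continuously along the path so that $Y^\top B\dot Y$ is symmetric. To do so, take any smooth $B$-orthonormal basis $Y_0$ and set $Y=Y_0Q$, where $\dot Q=-\operatorname{skew}(Y_0^\top B\dot Y_0)Q$. Differentiating $Y^\top BY=I$ then gives $Y^\top B\dot Y=-\frac12Y^\top\dot BY$.

The vectorized $Z$ is Gaussian with mean $\operatorname{vec}Y$ and covariance $\sigma^2H\otimes M_J$. We bound the derivatives with respect to one moving weight; linearity and the triangle inequality handle the sum. Use the notation of the proof of Lemma 3, with $r=J$ and $q=q_t^J=O(\tau)$. After a constant rotation, we may assume $Y=(u_1,\dots,u_k)$ at the point considered. Lemma 2 gives
$$\sum_{i\le k}p_i/f_i\le9k^2q.\tag{10}$$

**Step 4: the mean.** Write $\dot Y=UX$. For $i,l\le k$, we have $X_{li}=-b_{li}/2$. For $i\le k<j$, differentiate $AY=BY(Y^\top AY)$ and multiply by $u_j^\top$. This gives
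$$X_{ji}=\frac{a_{ji}-\lambda_ib_{ji}}{\lambda_i-\lambda_j}.$$
By (6), $|X_{ji}|\le\varsigma(\mu_i-\mu_j)\sqrt{p_ip_j}$, where we use that $b=0$ if $B$ is known. Lemma 2 and (10) now give
$$\sum_{i\le k<j}\frac{X_{ji}^2}{f_if_j}\le41^2\tilde S^2\sum_{i\le k<j}f_if_jp_ip_j\le(41\tilde Sq)^2,\qquad\sum_{i,l\le k}\frac{X_{li}^2}{f_if_l}\le(9k^2q)^2.$$
The second sum vanishes if $B$ is known. Otherwise $\varsigma\ge1$, so $k^2\le\tilde S$. In both cases,
$$\|M_J^{-1/2}\dot YH^{-1/2}\|_F=O(\tilde S\tau).\tag{11}$$

**Step 4: the covariance.** The derivative of $Y^\top AY$ has entries $a_{il}-\frac12(\lambda_i+\lambda_l)b_{il}$. So $\dot H$ is the first term of (7), restricted to the top block. The calculation in Lemma 3, together with (10), bounds the speed of $H$ by $O(Lk\tau)$. The speed of $M_J$ is $O(\eta)$. The speed of $H\otimes M_J$ is therefore
$$O(\sqrt d\,Lk\tau+\sqrt k\,\eta)=O(\sqrt k\,\eta).$$

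Integrating along the path, the covariances are within distance $O(\omega\sqrt k\,\eta)\le1/K$. In particular, their Mahalanobis norms agree up to a constant factor along the path. By (11), the two means are within Mahalanobis distance $O(\omega\tilde S\tau/\sigma)\le1/K$, for large $C_3$. Lemma 10 completes the proof. ∎

### Proof of Theorem 7

Work on the event (2), with $\nu\le c\Delta$.

**Steps 1 and 2 succeed.** The variables $\operatorname{tr}(A^{-1}A_t)$ and $\operatorname{tr}(B^{-1}B_t)$ are sums of $d$ terms of bounded subexponential norm. With probability at least $1-\delta/4$, they are $O(d\omega)$ for all $t$. Then $\ell_t(\mathbf 1)\le d\tau$, so $h^0=0$ and $w^0=\mathbf 1$.

By (5), $|\tilde\mu_j-\log\lambda_j|\le Kd\tau+O(\nu)\le\Delta/4$. Hence $\tilde\Delta\ge\Delta/2$, and (3) gives $\tilde S=O(\|s\|_1)$. Both numerical checks succeed by (5).

**No weight is reduced.** The eigenvectors at $w=\mathbf 1-e_t$ are independent of record $t$. By Assumption 1 and a union bound, with probability at least $1-\delta/4$ they satisfy
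$$u_j^\top A_tu_j\le C\omega\,u_j^\top Au_j,\qquad u_j^\top B_tu_j\le C\omega\,u_j^\top Bu_j$$
for all $t$ and $j$. The leverage bound and (2) give $A(w)\succeq A/2$ and $B(w)\succeq B/2$. So $p_{tj}\le C\omega/n$ at this $w$.

This $w$ is admissible, so Lemma 2 applies to it. For large $C_1$, it gives $q_t^r(w)\le\tau/2$ for every $r$, and also $\ell_t(w)\le d\tau$. Now restore record $t$ using Lemma 4 with $m=1$. We obtain $q_t^r(\mathbf 1)\le\tau$. All levels are therefore zero, the second test passes, and $w^J=\mathbf 1$.

**Size of the noise.** In the empirical eigenbasis $\hat U=(\hat U_1,\hat U_2)$,
$$Z=\hat U_1(I+N_1)+\hat U_2N_2,$$
where $N=\binom{N_1}{N_2}$ has independent centered Gaussian entries of variance $\sigma^2g_J(\mu_j)g_J(\mu_i)$. By Lemma 2 and Gaussian concentration, with probability at least $1-\delta/4$,
$$\|N\|_F\le C\sigma\omega\le C\omega^5\|s\|_1/(n\varepsilon).$$
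By (5), this is at most $1/2$. The output then has the basis $\hat U_1+\hat U_2N_2(I+N_1)^{-1}$. By (2), the singular values of $B^{1/2}\hat U$ lie in $[1/2,2]$. Hence $\operatorname{dist}(\mathcal U,\hat{\mathcal V})\le8\|N\|_F$. ∎

## Appendix E. Proofs for Section 5

### Proof of Theorem 8

**The prior for PCA.** Draw a Haar-random orthonormal basis $v_1,\dots,v_d$, and let the covariance be $\sum_l\lambda_lv_lv_l^\top$. For $i\le k<j$, consider the rotation $\dot v_i=v_j$, $\dot v_j=-v_i$. The derivative of the log-density of one sample is
$$\chi_{ij}=\xi_i\xi_j/s_{ij},\qquad\text{where }\xi_l=v_l^\top z/\sqrt{\lambda_l}.$$

**The prior for CCA.** Assume $d_x\ge d_y$, and put $\rho_j=0$ for $j>d_y$. The gap assumption forces $k\le d_y$. Draw independent Haar-random bases $(e_l)$ and $(f_l)$ of the two views. Take identity auto-covariances and cross-covariance $\sum_l\rho_le_lf_l^\top$. The top $d_x$ eigenvectors are $v_l=(e_l,f_l)/\sqrt2$ for $l\le d_y$, and $v_l=(e_l,0)$ for $d_y<l\le d_x$.

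For $i\le k<j\le d_x$, rotate $(e_i,e_j)$ as above. If $j\le d_y$, rotate $(f_i,f_j)$ at the same time. Put $\xi_l=(e_l^\top x,f_l^\top y)$, with second coordinate zero if $l>d_y$, and put $\Omega_l=\left(\begin{smallmatrix}1&\rho_l\\\rho_l&1\end{smallmatrix}\right)^{-1}$. The derivative of the log-density is
$$\chi_{ij}=\xi_i^\top(\Omega_j-\Omega_i)\xi_j,\qquad\|\Omega_j-\Omega_i\|\le100(\rho_i-\rho_j)\le200/s_{ij}.$$

For CCA, the sums below range over these pairs only. Since $s_{ij}$ decreases in $j$ and $d_x-k\ge(d-k)/3$, they retain at least a third of both $\|s\|_1$ and $\|s\|_2^2$.

In both models, given the bases, the $\xi_l$ are independent and centered. So the variables $s_{ij}\chi_{ij}$ are centered and uncorrelated, with variance $O(1)$.

**Integration by parts.** Let $P$ be the orthogonal projector onto $\mathcal U$. Put $\zeta=\operatorname{dist}(\mathcal U,\mathcal V)$, $\alpha^2=\mathbb E\zeta^2$ and $F_{ij}=v_i^\top Pv_j$. Expectations include the prior, and we may assume $\alpha\le1/8$. We have
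$$\sum F_{ij}^2\le\zeta^2,\qquad\|(I-P)v_i\|\le\zeta,\qquad\|Pv_j\|\le\zeta.$$

Each rotation satisfies $\dot v_i=av_j$ and $\dot v_j=-\bar v_i$. Here $0<a\le1$, and $\bar v_i$ is a unit vector with $\langle\bar v_i,v_i\rangle\ge1/\sqrt2$. Holding $P$ fixed, we get $-\dot F_{ij}\ge1/\sqrt2-\zeta-\zeta^2$.

The prior is invariant under the rotation, so the total derivative of $\mathbb EF_{ij}$ is zero. We may differentiate under the integral, because $F_{ij}$ is bounded and the Gaussian densities are smooth on a compact parameter set. This yields
$$\mathbb E\Big[F_{ij}\sum_t\chi_{ij}(z_t)\Big]=-\mathbb E\dot F_{ij}\ge\frac12.\tag{12}$$

Multiply (12) by $s_{ij}^2$, sum, and apply Cauchy–Schwarz. This gives $\|s\|_2^2\le C\alpha\sqrt n\,\|s\|_2$, so $\alpha\ge c\|s\|_2/\sqrt n$.

**Using privacy.** Put $\Phi_t=\sum F_{ij}s_{ij}\chi_{ij}(z_t)$. By (12), $\sum_t\mathbb E\Phi_t\ge\|s\|_1/6$.

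Define $\Phi'_t$ by the same formula, but compute $P$ after replacing $z_t$ by an independent copy. Given the bases, this projector is independent of $z_t$. Therefore $\mathbb E\Phi'_t=0$ and $\mathbb E|\Phi'_t|\le C\alpha$.

For every projector, $|\Phi_t|\le\sum|s_{ij}\chi_{ij}(z_t)|$, and this bound has mean $O(d^2)$. Condition on the bases and on both datasets, and apply privacy to the positive and negative parts of $\Phi_t$. We obtain
$$\mathbb E\Phi_t\le\mathbb E\Phi'_t+(e^\varepsilon-1)\mathbb E|\Phi'_t|+C\delta d^2\le C\varepsilon\alpha+C\delta d^2.$$
Summing over $t$ and using the assumption on $\delta$ gives $\alpha\ge c\|s\|_1/(n\varepsilon)$. ∎

### Proof of Corollary 9

Lemma 1 and Theorem 7 give the upper bound outside an event of probability $2\delta$. That event adds at most $2k\delta$ to the mean squared error, which is negligible under the stated conditions on $\delta$. Theorem 8 gives the lower bound.

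For the second assertion, every $s_{ij}$ is $O(1/\Delta)$. So $\|s\|_1=O(kd/\Delta)$ and $\|s\|_2^2=O(kd/\Delta^2)$, and the stated sample size implies (5). Both estimates are attained up to constants. For PCA, take $k$ eigenvalues equal to $e^\Delta$ and the rest equal to $1$. For CCA, take $k$ correlations equal to $e^\Delta-1$ and the rest equal to $0$. ∎
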